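# The value of network knowledge in adaptive targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how prior knowledge of an interference network determines the regret of adaptive targeting under linear spillovers. Existing guarantees treat a few kinds of knowledge separately, and are known to be tight only when the network is fully known. We allow an arbitrary downward-closed restriction on whom each individual affects and how strongly, together with population-level budgets such as row sparsity. We give one formula for the minimax regret under all such knowledge, up to logarithmic factors. It holds at every horizon if each individual's total influence is bounded, and otherwise once the horizon exceeds the fourth power of the maximum degree. A single successive elimination algorithm attains it. Under bounded influence, this algorithm can also reproduce any monotone individual-level guarantee of any other policy. We derive explicit rates for arbitrary lists of candidate neighborhoods, for network records with missing ties, and for approximately sparse spillovers.

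## 1 Introduction

A platform that offers discounts, or a lender that visits households, wants to treat the people whose treatment raises total welfare. When treatments spill over, this depends on each person's *audience*: the other people whose outcomes respond to their treatment. A discount that loses money on its recipient may still pay for itself through the recipient's friends.

Audiences are usually known only in part. A platform records some ties and misses others. A survey may reveal how many contacts a person has in each group without naming them (Breza et al., 2020). Geography may limit the strength of a spillover. Such data are costly to collect, so it matters how much each kind improves decisions.

Wang, Bastani, Bastani and Ren (2026) posed this question for online targeting of $d$ individuals over $T$ rounds, and analyzed three states of knowledge. Their bounds match when the network is known. They leave polynomial gaps when only audience sizes are known, and when only row sparsity is known. In this paper, we treat the state of knowledge as a variable and determine the minimax regret as a function of it.

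### 1.1 Our contributions

We describe knowledge by a set of possible spillover vectors for each individual, and by budgets that couple individuals. The sets need not be convex, sparse or permutation invariant. Our main results are:

1. *A formula for the minimax regret.* We introduce the *cover width* of a set of spillover vectors. Combining cover widths with prices on the budgets gives a quantity $\Lambda_T$ that equals the minimax regret up to logarithmic factors (Theorem 1). The lower bound (Theorem 2) extracts a hard instance from the knowledge by duality, so no problem-specific construction is needed.

2. *One algorithm for all these states of knowledge.* Cover successive elimination (CSE) attains the formula (Theorem 3). Under bounded influence, whenever some policy bounds each individual's regret by a monotone function of that individual's spillovers, CSE does so too, up to one logarithm (Theorem 4).

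3. *Explicit rates.* Table 1 lists some consequences. For $T\ge d^4$, they close both gaps of Wang et al. (2026) in that paper's own model.

| Knowledge | Wang et al. (2026): lower; upper | Minimax regret |
|---|---|---|
| Audience of $j$ lies in an arbitrary family $\mathcal F_j$ | none | $\sqrt T\sum_j(1+\gamma(\mathcal F_j))$ |
| Recorded audiences $A_j$, with missing ties | none | $\sqrt T\big(d+\sum_j\sqrt{\lvert A_j\rvert}+\sqrt{U(U\wedge ds)}\big)$ |
| Audience sizes $\rho_j$ | $\sqrt T\sum_j\sqrt{\rho_j}$; $\sqrt T\sum_j\rho_j$ | $\sqrt T\big(d+\sum_j(\rho_j\wedge\sqrt d)\big)$ |
| Rows in an $\ell_q$ ball, $T\le d$ | for $q=0$: $d\sqrt{sT}$; $d(sT)^{2/3}$ | $d(sT)^{2/(3-q)}$ |
| Columns in an $\ell_q$ ball, $T\le d$ | none for $q>0$ | $ds\,T^{(1+q)/2}$ |

*Table 1: Rates up to logarithmic factors. Section 5 defines $\gamma$ and $U$ and gives the conditions for each row.*

**Prior work on online learning with an unknown network.** The closest work is Wang et al. (2026), whose batched elimination scheme we retain with a new estimator and a new stopping threshold. Agarwal et al. (2024) give an explore-then-commit bound for nonlinear rewards on an unknown sparse network. Gleich et al. (2026) bound the Bayesian regret of posterior sampling under additive spillovers, and bound the cost of graph discovery when effects are separated from zero. None of these works characterizes regret as a function of side information.

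### 1.2 Notations

We write $x[i]$ for a coordinate of $x$, and $\mathbf 1_A$ for the indicator vector of $A\subseteq[d]$. Absolute values, inequalities, maxima $\vee$ and minima $\wedge$ act entrywise. A nonempty set is *solid* if, whenever it contains $x$, it contains every $x'$ with $|x'|\le|x|$. A function $f$ is *monotone* if $|x'|\le|x|$ implies $f(x')\le f(x)$.

The vector $g$ is standard Gaussian, and $G(W)=\mathbb E\max_{w\in W}|\langle w,g\rangle|$. A random vector $z$ is $\sigma$-subgaussian if $\mathbb Ee^{\langle u,z\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$. The letters $c,C$ denote positive numerical constants, and $\tilde\Theta$ hides logarithmic factors.

## 2 Problem formulation

In round $t\in[T]$, the experimenter chooses $a_t\in\{-1,1\}^d$, using past data and possibly randomization, and observes
$$Y_t=\mu+Xa_t+\epsilon_t\in\mathbb R^d .$$
The noise entries are independent and 1-subgaussian. The effect matrix $X$ and the baseline $\mu\in[-1,1]^d$ are unknown. Wang et al. (2026) study the case where $\mu$ is known to be zero, and we state results for that case as well.

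**Assumption 1 (Boundedness).** Every row of $X$ has $\ell_1$ norm at most 1.

The *spillover vector* $x_j$ is column $j$ of $X$ with its diagonal entry set to zero. Its support is the audience of $j$. The total effect of $j$ is $\theta_j=X_{jj}+\mathbf 1^\top x_j$, and Assumption 1 gives $\sum_j|\theta_j|\le d$. The regret against the best fixed action is
$$\mathsf{regret}=\sum_{j=1}^d\mathsf{regret}_j,\qquad \mathsf{regret}_j=\sum_{t=1}^T\big(|\theta_j|-\theta_ja_{t,j}\big).$$

**Assumption 2 (Individual-level knowledge).** For each $j$, the vector $x_j$ lies in a known solid set $\mathcal X_j\subseteq\{x\in[-1,1]^d:x[j]=0\}$.

Solidity says that a possible spillover may also be weaker, absent or of the opposite sign. Any list of candidate audiences qualifies, as does any upper bound on magnitudes.

**Assumption 3 (Population-level knowledge).** There are $K$ known budgets
$$\sum_{j=1}^d f_{kj}(x_j)\le b_k,\qquad k\in[K],$$
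where each $f_{kj}:\mathcal X_j\to[0,1]$ is monotone and vanishes at 0. The list consists of:

- (B1) for each row $i$, the budget $\sum_j|x_j[i]|\le1$ implied by Assumption 1;
- (B2) for each row $i$, at most one cap $\sum_{j\in J_i}\mathbb 1\{x_j[i]\ne0\}\le s_i$, where $J_i\subseteq[d]$ and $s_i\ge1$;
- (B3) any number of arbitrary budgets with $b_k\ge L:=4\log(4K)$.

Row sparsity is of type (B2). Type (B3) can limit the number of highly influential individuals, the tail of the degree distribution, or the number of incorrect records.

Let $\mathbb M$ be the set of matrices satisfying Assumptions 1–3. The minimax regret is
$$\mathcal R_T=\inf_\pi\sup\ \mathbb E[\mathsf{regret}],$$
where the supremum is over $X\in\mathbb M$, baselines and noise laws. We write $\mathcal R_T^0\le\mathcal R_T$ for the same quantity with $\mu=0$.

We say that *influence is bounded* if $\|x\|_1\le1$ for all $j$ and all $x\in\mathcal X_j$. This permits audiences of any size. We let $\Delta\le d$ be the largest number of nonzero entries in a row or column of a matrix in $\mathbb M$. Since every $b_k\ge1$, each member of $\mathcal X_j$ occurs in some matrix of $\mathbb M$, and so has at most $\Delta$ nonzero entries.

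### 2.1 Additional related work

**Network experiments.** Yu et al. (2022) estimate aggregate effects in the linear model without network data. Kandiros et al. (2026) develop minimax estimation theory for a given network. Akbarpour et al. (2020) study the value of network data for seeding a diffusion.

**Linear functionals.** Estimating $\theta_j$ is a linear functional problem. The theory is well understood for convex sets (Donoho, 1994) and sparse vectors (Collier et al., 2017; Xie and Huang, 2025). For a union of $N$ convex sets, the general bounds of Cai and Low (2004) differ by a factor $\sqrt{\log N}$, which can be polynomial in $d$ here. We use the method of Lepski (1990) and the second moment method (Ingster and Suslina, 2003; Addario-Berry et al., 2010).

**Trade-offs between instances.** Brown and Low (1996) and Lattimore (2015) show that doing well on one instance forces a loss on others. Hao et al. (2020) prove a $T^{2/3}$ lower bound for sparse linear bandits. Our lower bound also borrows two devices: relaxing constraints to hold on average (Donoho and Johnstone, 1994), and restoring them by contention resolution (Chekuri et al., 2014).

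## 3 Measuring knowledge: the cover width

Suppose $n$ randomized rounds yield $y=x+g/\sqrt n$ for a spillover vector $x\in\mathcal X$, and we want to estimate $\mathbf 1^\top x$. We could add up all coordinates, or only those in a likely audience. The following quantity finds the best compromise.

**Definition 1.** The *cover width* of a solid set $\mathcal X\subseteq[-1,1]^d$ is
$$\omega_n(\mathcal X)=\inf_{W}\Big\{\frac{G(W)}{\sqrt n}+\mathsf{bias}(W)\Big\},\qquad \mathsf{bias}(W)=\sup_{x\in\mathcal X}\min_{w\in W}\langle\mathbf 1-w,|x|\rangle,$$
where $W$ ranges over finite nonempty subsets of $[0,1]^d$.

Taking $W=\{0\}$ or $W=\{\mathbf 1\}$ gives
$$\omega_n(\mathcal X)\le\sup_{x\in\mathcal X}\|x\|_1\qquad\text{and}\qquad\omega_n(\mathcal X)\le\sqrt{d/n}.\tag{1}$$
The width is zero only for $\mathcal X=\{0\}$. Three lemmas, proved in Appendix B, show that it is the right measure of difficulty.

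**Lemma 1 (Estimation).** For every solid $\mathcal X\subseteq[-1,1]^d$ and $n\ge1$, there is an estimator $\hat s$ with the following property. If $y=x+z/\sqrt n$, where $x\in\mathcal X$ and $z$ is 2-subgaussian, then for any $\delta\le1/2$, with probability at least $1-\delta$,
$$|\hat s(y)-\mathbf 1^\top x|\le C\sqrt{\log(1/\delta)}\;\omega_n(\mathcal X).$$

Call a finitely supported random vector $v\ge0$ *$H$-spread* if
$$\mathbb Ee^{\langle u,v\rangle}\le e^{H+\|u\|_2^2/2}\quad\text{for all }u\ge0 .$$
The name is by analogy with spread measures in combinatorics (Frankston et al., 2021). The property passes to any random vector $v'$ with $0\le v'\le v$. Conditioning on an event of probability $\psi$ increases $H$ by at most $\log(1/\psi)$.

**Lemma 2 (Duality).** For every solid $\mathcal X\subseteq[-1,1]^d$ and $n\ge1$, there is a random $\xi\in\mathcal X$ such that $\xi\ge0$, $\mathbf 1^\top\xi=\omega_n(\mathcal X)/8$, and $\sqrt n\,\xi$ is $\log(128d)$-spread.

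**Lemma 3 (Spread signals are hidden).** Let $v$ be $H$-spread and independent of $g$, with $H\ge1\vee\log(2d)$. If $\lambda^2\le1/(12H)$, then the laws of $\lambda v+g$ and $g$ are within total variation distance $1/2$.

Nonnegativity is essential in Lemma 3. A vector of independent random signs satisfies the same exponential bound, but is easily detected from $\|\lambda v+g\|_2$.

### 3.1 The minimax regret

A *penalty* for individual $j$ is a monotone function $\phi:\mathcal X_j\to[0,\infty)$ with $\phi(0)=0$. Its sublevel sets are solid. Define
$$\alpha(\phi)=\max_{n\in[T]}\ \sup_{r\ge0}\ n\Big\{\big(1\wedge\omega_n(\{\phi\le r\})\big)-\frac rT\Big\}\ \ge0.\tag{2}$$
Prices $p\in\mathbb R_+^K$ on the budgets induce the penalties $\phi_j^p=\sum_kp_kf_{kj}$. Set
$$\boxed{\ \Lambda_T=d\sqrt T+\inf_{p\in\mathbb R_+^K}\Big\{\langle p,b\rangle+\sum_{j=1}^d\alpha(\phi_j^p)\Big\}.\ }\tag{3}$$

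**Theorem 1 (Minimax regret).** Suppose Assumptions 1–3 hold. If influence is bounded, or if $T\ge\Delta^4$, then
$$\frac{c}{\log^3(4K)}\,\Lambda_T\ \le\ \mathcal R_T\ \le\ C\log^{3/2}(2dT)\,\Lambda_T .$$
If $T\ge d^4$, both inequalities also hold for $\mathcal R_T^0$.

To interpret (2), suppose an individual has a negative direct effect of order $\omega_n$. With probability about $n/T$, they also have a positive spillover that outweighs it and stays hidden for $n$ treated rounds. Treating them $n$ times costs about $n\omega_n$. Giving up sooner costs about $(n/T)\cdot T\omega_n$, which is the same. The hidden spillover uses budgets worth $nr/T$ on average, and (2) subtracts this charge.

Theorem 1 follows from Theorems 2 and 3 below.

## 4 Our proposal: elimination with priced knowledge

### 4.1 Regret lower bound

**Theorem 2.** Under Assumptions 1–3, for all $d$ and $T$, we have $\mathcal R_T\ge c\Lambda_T/L^3$. If $T\ge d^4$, then also $\mathcal R_T^0\ge c\Lambda_T/L^3$.

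The proof is in Appendix A.1 and uses standard Gaussian noise. The case $\mu=0$ needs extra care, because an individual held at $a_{t,j}=-1$ still contributes $-x_j$ to the observations. We mask this contribution with the direct effects of the audience.

### 4.2 Algorithm with general knowledge

CSE takes a penalty $\phi_j$ for each individual and gives that individual an exploration allowance $\beta_j$. It randomizes the treatment of $j$ until the estimated cost of doing so exceeds the allowance. The stopping threshold is therefore of order $1/n$. It need not be a valid confidence radius, and CSE may commit to a wrong action. The analysis charges such mistakes to $\phi_j(x_j)$.

**Estimator.** Let $\ell=C_0\sqrt{\log(2dT)}$ and $l_*=\lceil\log_2(dT)\rceil$, where $C_0$ is a large numerical constant. Suppose $y_j$ estimates column $j$ from $n$ pairs of rounds.

For $0\le l<l_*$, let $\hat s_l$ be the estimator of Lemma 1 for the set $\{\phi_j\le2^l\}$, applied to $y_j$ with coordinate $j$ set to zero. Let $\hat s_{l_*}=0$. Let $I_l$ be the closed interval with center $\hat s_l$ and radius $\ell(\beta_j/n+2^l/T)$. Take the smallest $l$ for which $I_l\cap\dots\cap I_{l_*}$ is nonempty, choose a point $\hat s$ in this intersection, and set
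$$\hat\theta_j=y_j[j]+\hat s.\tag{4}$$

**Algorithm 1: Cover successive elimination (CSE).** Run the following steps until $T$ rounds have been played.

1. *Warm-up.* If influence is bounded, set $n_0=0$ and $\tilde X=0$. Otherwise play $n_0=\lceil C_0\Delta^2\log(2dT)\rceil$ independent uniform actions. Let $\tilde X_{ij}=n_0^{-1}\sum_tY_{t,i}a_{t,j}$ if this exceeds $1/(2\Delta)$ in absolute value, and $\tilde X_{ij}=0$ otherwise.
2. Set $\beta_j=\alpha(\phi_j)+\sqrt T+n_0$, and mark every individual as undetermined.
3. For $n=1,2,4,\dots$, run one batch:
   - For each $\tau\in[n]$, draw independent uniform signs $\sigma_{\tau,j}$ for undetermined $j$, and put $\sigma_{\tau,j}=0$ for the others. Play two rounds. Undetermined individuals receive $\sigma_{\tau,j}$ and then $-\sigma_{\tau,j}$, while the others keep their fixed actions. Let $D_\tau$ be half of the first reward vector minus half of the second.
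   - For each undetermined $j$, compute $y_j=\tilde X_{\cdot j}+n^{-1}\sum_\tau\sigma_{\tau,j}(D_\tau-\tilde X\sigma_\tau)$, and obtain $\hat\theta_j$ from (4).
   - If $|\hat\theta_j|>5\ell\beta_j/n$, fix the action of $j$ at $\operatorname{sign}(\hat\theta_j)$ permanently.

**Theorem 3 (Regret upper bound of CSE).** For any penalties, any $X\in\mathbb M$ and every $j$,
$$\mathbb E[\mathsf{regret}_j]\le160\,\ell\beta_j+20\,\ell\phi_j(x_j)+(2n_0+8)|\theta_j|.\tag{5}$$
Under bounded influence, (5) holds even if $X$ violates budgets of types (B2) and (B3). Choosing $\phi_j=\phi_j^p$ with nearly optimal prices gives
$$\mathcal R_T\le C\sqrt{\log(2dT)}\,(\Lambda_T+dn_0).$$

The proof is in Appendix A.2. When $T\ge\Delta^4$, we have $dn_0\le C\log(2dT)\Lambda_T$. This gives the upper bound in Theorem 1, including the case $T\ge d^4$.

### 4.3 Knowledge that may be wrong

An experimenter who distrusts the data may want small regret for individuals whose records are correct, and moderate regret for the others. The next theorem shows that CSE offers every attainable compromise of this kind. Its proof is in Appendix A.3.

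**Theorem 4.** Suppose influence is bounded and the only budgets are (B1). Let $R_j:\mathcal X_j\to[0,\infty)$ be monotone. Suppose some policy satisfies $\mathbb E[\mathsf{regret}_j]\le R_j(x_j)$ for all $j$, all $X\in\mathbb M$ and all baselines, under standard Gaussian noise. Then CSE, with suitable penalties, satisfies
$$\mathbb E[\mathsf{regret}_j]\le C\log(2dT)\,R_j(x_j)$$
for all $j$, all $X\in\mathbb M$ and all baselines.

## 5 Examples

Throughout this section $d\ge16$. The proofs are in Appendix A.4.

### 5.1 Arbitrary candidate audiences

For a nonempty family $\mathcal F$ of subsets of $[d]$, define
$$\gamma(\mathcal F)=\min\big\{G(\{w^A:A\in\mathcal F\}):\ w^A\in[0,1]^d,\ w^A=1\text{ on }A\big\}.$$
This is a finite-dimensional convex program.

**Corollary 1.** Suppose the only knowledge beyond Assumption 1 is that the audience of each $j$ is contained in some member of a family $\mathcal F_j$ of subsets of $[d]\setminus\{j\}$. If $T\ge16d^4$, then both $\mathcal R_T$ and $\mathcal R_T^0$ are
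$$\tilde\Theta\Big(\sqrt T\sum_{j=1}^d\big(1+\gamma(\mathcal F_j)\big)\Big).$$

A known audience of size $\rho$ has $\gamma=\sqrt{2\rho/\pi}$. Any family of sets of size at most $\rho$ has $\gamma\le\sqrt{2\rho\log(2|\mathcal F|)}$. Thus a polynomially long list of candidates of the right size is as useful as the true audience, up to logarithms.

### 5.2 Records with missing ties

**Corollary 2.** Suppose each $j$ has a recorded audience $A_j\subseteq[d]\setminus\{j\}$ with $|A_j|\le d/8$, and affects at most $\rho_j\in\{0,1,\dots\}$ further people. Suppose each person is affected through at most $s\ge1$ unrecorded ties. Put $U=\sum_j(\rho_j\wedge\sqrt d)$. If $T\ge(\Delta\vee s)^4$, then
$$\mathcal R_T=\tilde\Theta\Big(\sqrt T\Big\{d+\sum_j\sqrt{|A_j|}+\sqrt{U\,(U\wedge ds)}\Big\}\Big).$$
The same holds for $\mathcal R_T^0$ if, in addition, $T\ge d^4$.

For example, let $|A_j|=D$, $\rho_j=\rho\le\sqrt d$ and $s=1$. The regret is $\tilde\Theta\big(d\sqrt{T(1+D+\rho)}\big)$. The damage from one missing tie per person therefore depends on how many of these ties can lead to the same influencer.

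Taking $A_j=\varnothing$ gives the two unresolved regimes of Wang et al. (2026). With known bounds on audience sizes satisfying $\sum_j\rho_j\le ds$, the rate is $\sqrt T(d+U)$. With row sparsity alone, it is $d\sqrt{T(d\wedge s\sqrt d)}$.

### 5.3 Many weak ties

Fix $q\in[0,1)$, with the convention $0^0=0$. For $q>0$, the following restrictions allow everyone to affect everyone.

**Corollary 3.** Suppose $\|x_j\|_1\le1$ is known for all $j$. Let $T\le d$ and $1\le s\le T^{(1-q)/2}$.

1. If the only further knowledge is $\sum_i|x_j[i]|^q\le s$ for each column $j$, then $\mathcal R_T=\tilde\Theta(ds\,T^{(1+q)/2})$.
2. If the only further knowledge is $\sum_j|x_j[i]|^q\le s$ for each row $i$, then $\mathcal R_T=\tilde\Theta\big(d(sT)^{2/(3-q)}\big)$. Here we require $s\ge4\log(8d)$ when $q>0$.

The first exponent of $T$ is always smaller, so the same restriction is worth more when placed on the people who exert influence. At $q=0$, part 2 shows that the rate $d(sT)^{2/3}$ cannot be improved in large populations with an unknown baseline.

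## 6 Conclusion

For the knowledge considered here, the difficulty of targeting is determined by cover widths and budget prices. Two sources of network data can therefore be compared by evaluating (3), without a new algorithm or lower bound for each.

**Limitations.** The results are statistical. For a general solid set, computing the cover and the estimator may take exponential time. We have not proved tightness when influence is unbounded and $T<\Delta^4$, or when the baseline is known to be zero and $T<d^4$.

**Future directions.** Assumption 3 does not capture latent structure shared by many individuals, such as an unknown partition into communities. Correlated treatments may help to discover such structure, and a formula for that setting remains open. Nonlinear spillovers and limits on the number of treated individuals are also outside our model.

## A Proof of main theorems

We use three standard facts about finite sets $W$ (Vershynin, 2018, Sections 7.2, 7.5 and 8.6).

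- **(F1)** If $\Psi$ is a 1-Lipschitz map between Euclidean spaces with $\Psi(0)=0$, then $G(\Psi(W))\le2G(W)$. This follows from the Sudakov–Fernique inequality applied to $W\cup\{0\}$.
- **(F2)** If $z$ is 2-subgaussian and $\delta\le1/2$, then $\max_{w\in W}|\langle w,z\rangle|\le C\sqrt{\log(1/\delta)}\,G(W)$ with probability at least $1-\delta$. This is the tail form of Talagrand's comparison inequality, combined with $\max_w\|w\|_2\le\sqrt{\pi/2}\,G(W)$.
- **(F3)** $G(\{\mathbf 1_A:|A|\le t\})\le\lambda_dt$, where $\lambda_d=\sqrt{2\log(4d)}$. This is the Gaussian maximal inequality.

### A.1 Proof of Theorem 2

The following lemma transfers Lemma 3 to adaptive experiments. It is proved in Appendix B.4.

**Lemma 4.** Fix a policy, an individual $j$, a set $I\subseteq[d]\setminus\{j\}$ and $n\in[T]$. Let $\zeta$ be a random vector supported in $I$ such that $\sqrt n\,\zeta$ is $H$-spread, where $H\ge1\vee\log(2d)$. Let $0<\eta\le(48H)^{-1/2}$. Consider either of two cases:

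- (A) $\bar a_{t,i}=-1$ for all $t$ and all $i\in I$;
- (B) $\bar a_{t,i}=a_{t,i}$ for all $t$ and all $i\in I$.

Let $\mathbb P_0$ be the law of the experiment under a fixed instance with standard Gaussian noise. Let $\mathbb P_1$ be its law when $\zeta$ is drawn once and $\eta\zeta[i](a_{t,j}-\bar a_{t,i})$ is added to the mean of $Y_{t,i}$ for each $i\in I$. Let $\mathcal E$ be the event that $a_{t,j}=1$ in more than $n/2$ rounds, or that some $i\in I$ has $\bar a_{t,i}=1$ in more than $n/2$ rounds. Then
$$\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge1/2.$$

We use case (A) with $h=1$ to bound $\mathcal R_T$, and case (B) with $h=1/d$ to bound $\mathcal R_T^0$. Define $\alpha_h$ as in (2), with $h\wedge\omega_n$ in place of $1\wedge\omega_n$, and put
$$V_h=\inf_{p\ge0}\Big\{\langle p,b\rangle+\sum_j\alpha_h(\phi_j^p)\Big\}.$$
We construct a prior under which every policy has expected regret at least $cV_h/L^3$.

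**Step 1: from prices to random spillovers.** A *type* for $j$ is a triple $(n,m,\nu)$ with $n\in[T]$ and $m\in[0,h]$. Here $\nu$ is the law of a nonnegative $\xi\in\mathcal X_j$ such that $\mathbf 1^\top\xi=m$ and $\sqrt n\,\xi$ is $L$-spread. The type has value $8nm$, and cost $(n/T)\,\mathbb E_\nu f_{kj}(\xi)$ in budget $k$.

Apply Lemma 2 to $\{\phi_j^p\le r\}$, and shrink $\xi$ if necessary. Since $\log(128d)\le L$, this gives a type with value $n\big(h\wedge\omega_n(\{\phi_j^p\le r\})\big)$ and $\langle p,\text{cost}\rangle\le nr/T$. Hence, for every $p$,
$$\sup_{\text{types for }j}\{\text{value}-\langle p,\text{cost}\rangle\}\ge\alpha_h(\phi_j^p).$$

Now choose a finite mixture of types for each $j$, to maximize total expected value subject to total expected cost at most $b$. The attainable value–cost vectors form a bounded convex subset of $\mathbb R^{1+K}$, and the choice $\xi=0$ is strictly feasible. By Lagrangian duality, the supremum is at least $V_h$. There are therefore independent random types $(n_j,m_j,\nu_j)$, with $\xi_j\sim\nu_j$, such that
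$$\sum_j\mathbb E[n_jm_j]\ge\frac{V_h}{16},\qquad\sum_j\mathbb E\Big[\frac{n_j}Tf_{kj}(\xi_j)\Big]\le b_k\quad\text{for all }k.\tag{6}$$

**Step 2: the prior.** Given the types, independently draw $\xi_j\sim\nu_j$ and $F_j\sim\mathrm{Bernoulli}(n_j/(8T))$. Label each individual a *sender* or a *receiver* by an independent fair coin. Let
$$Z_k=\sum_jF_jf_{kj}(\xi_j),\qquad B_k=b_k\vee L .$$
If $Z_k>B_k$ for some $k$, set $X=0$ and $\mu=0$. Otherwise, thin the vectors $F_j\xi_j$ in two stages.

1. Consider a row $i$ with a cap $s_i<L$. At most $L$ columns in $J_i$ have a nonzero entry in this row. Keep at most one of these entries, choosing each with probability exactly $1/L$. Do this independently across rows.
2. Delete every entry that does not go from a sender to a receiver.

Call the results $\zeta_j$. Put $\eta=1/(10L)$ and $x_j=\eta\zeta_j$. For a sender $j$, set $\mu_j=0$ and $X_{jj}=-v_j$, where $v_j=\eta m_j/(8L)$. For a receiver $i$, let $S_i=\sum_jx_j[i]\le\eta L=1/10$, and set
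$$\text{(A)}\quad X_{ii}=0,\ \ \mu_i=S_i;\qquad\qquad\text{(B)}\quad X_{ii}=-\tfrac12-S_i,\ \ \mu_i=0 .$$
The mean reward of receiver $i$ is then $\sum_jx_j[i](a_{t,j}-\bar a_{t,i})$, with the additional term $-a_{t,i}/2$ in case (B).

Assumption 1 and (B1) hold because $S_i\le1/10$ and $v_j\le1$. Solidity gives Assumption 2. Caps below $L$ hold by the first thinning stage, and the remaining budgets hold by monotonicity. Thus $X\in\mathbb M$.

**Step 3: isolating one sender.** Let $\mathcal G_j$ be the event that $\sum_{l\ne j}F_lf_{kl}(\xi_l)\le B_k/2$ for all $k$. Each of these sums has independent terms in $[0,1]$, and has mean at most $b_k/8$ by (6). By the Chernoff bound, it exceeds $B_k/2$ with probability at most
$$\exp\{(e-1)b_k/8-B_k/2\}\le e^{-L/4}=1/(4K).$$
Hence $\mathbb P(\mathcal G_j)\ge3/4$. The event $\mathcal G_j$ is independent of the labels and of the type and draws of $j$. On $\mathcal G_j$, we have $Z_k\le B_k/2+1\le B_k$ for all $k$, whatever $(F_j,\xi_j)$ is.

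Let $\mathcal H_j$ record all types and labels, the pairs $(F_l,\xi_l)$ for $l\ne j$, and which entries of these other columns survive the thinning. On $\mathcal G_j$, each competing entry of another column wins its row with probability $1/L$, whether or not $j$ competes. Consequently, conditioning on $\mathcal H_j$ does not change the law of $(F_j,\xi_j)$ given the type of $j$.

Suppose that $\mathcal G_j$ holds and $j$ is a sender. Define
$$\psi=\mathbb P\big(\mathbf 1^\top\zeta_j\ge m_j/(4L)\ \big|\ \mathcal H_j,\ F_j=1\big).$$
Averaged over the thinning and the other labels, each entry of $\xi_j$ survives with probability at least $1/(2L)$ when $F_j=1$. Since $\mathbf 1^\top\zeta_j\le m_j$, the conditional mean of $\psi$ is at least $1/(4L)$. Therefore
$$\mathbb E\big[\psi\,\mathbb 1\{\psi\ge1/(8L)\}\ \big|\ \text{type of }j,\ \mathcal G_j,\ j\text{ is a sender}\big]\ge\frac1{8L}.\tag{7}$$

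**Step 4: the sender's loss.** For a sender $j$, let
$$\mathsf{loss}_j=\mathsf{regret}_j+\frac1d\sum_{\text{receivers }i}\mathsf{regret}_i .$$
These losses sum to at most the total regret. Fix a value of $\mathcal H_j$ for which $\mathcal G_j$ holds, $j$ is a sender, and $\psi\ge1/(8L)$.

Let $\mathbb P_0$ condition further on $F_j=0$. Let $\mathbb P_1$ condition further on $F_j=1$ and $\mathbf 1^\top\zeta_j\ge m_j/(4L)$. Since $0\le\zeta_j\le\xi_j$, under $\mathbb P_1$ the vector $\sqrt{n_j}\,\zeta_j$ is spread with parameter $L+\log(8L)\le2L$. Thus Lemma 4 applies with $H=2L$, $n=n_j$, and $I$ the set of receivers.

Under $\mathbb P_0$, we have $\theta_j=-v_j$. If $j$ is treated more than $n_j/2$ times, then $\mathsf{loss}_j\ge v_jn_j$. In case (B), each treatment of a receiver costs at least 1. If some receiver is treated more than $n_j/2$ times, then $\mathsf{loss}_j\ge n_j/(2d)\ge v_jn_j$, because $m_j\le1/d$. So $\mathsf{loss}_j\ge v_jn_j$ on $\mathcal E$ in both cases.

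Under $\mathbb P_1$, we have $\theta_j\ge\eta m_j/(4L)-v_j=v_j$. On $\mathcal E^c$, individual $j$ is untreated for at least $T/2$ rounds, so $\mathsf{loss}_j\ge v_jT$. By Lemma 4,
$$\mathbb E[\mathsf{loss}_j\mid\mathcal H_j]\ \ge\ \frac78v_jn_j\,\mathbb P_0(\mathcal E)+\frac{n_j}{8T}\,\psi\,v_jT\,\mathbb P_1(\mathcal E^c)\ \ge\ \frac{\psi\,v_jn_j}{16}.$$
Combining this with (6) and (7) gives
$$\mathbb E[\mathsf{regret}]\ge\frac12\cdot\frac34\cdot\frac1{8L}\cdot\frac1{16}\sum_j\mathbb E[v_jn_j]\ge\frac{cV_h}{L^3}.$$

**Step 5: conclusion.** The class $\mathbb M$ contains all diagonal matrices with entries in $[-1,1]$. The two-armed lower bound in each coordinate gives $\mathcal R_T\ge\mathcal R_T^0\ge cd\sqrt T$ (Wang et al., 2026, Theorem 2 with diagonal support). Since $\Lambda_T=d\sqrt T+V_1$, case (A) proves the first claim.

For the second claim, if $\omega_n>1/d$, then (1) gives $n\omega_n\le dn\omega_n^2\le d^2$. Hence $\alpha\le\alpha_{1/d}+d^2$ and $V_1\le V_{1/d}+d^3$. For $T\ge d^4$ this yields $\Lambda_T\le2d\sqrt T+V_{1/d}$, and case (B) completes the proof. ∎

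### A.2 Proof of Theorem 3

**Widths.** We first show that, for all $n\in[T]$ and $r\ge0$,
$$\omega_n(\{\phi_j\le r\})\le\beta_j/n+r/T.\tag{8}$$
If the left side is at most 1, this follows from (2). By (1), that is always the case under bounded influence. Otherwise, (F3) gives $\omega_n\le\lambda_d\Delta/\sqrt n$. A width above 1 then satisfies $\omega_n\le\omega_n^2\le n_0/n$, which proves (8).

**Warm-up.** Let $E=X-\tilde X$. The squared spectral norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Under bounded influence, this gives $\|E\|^2\le2$.

Otherwise, each warm-up average differs from $X_{ij}$ by the mean of $n_0$ independent centered $C$-subgaussian terms. With probability at least $1-1/T$, all these errors are at most $1/(2\Delta)$. Then $E$ is supported in the support of $X$, and its entries are at most $1/\Delta$ in absolute value. Hence $\|E\|\le1$. We condition on this event.

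**Estimation error.** In a completed batch of $n$ pairs, $y_j=X_{\cdot j}+z/\sqrt n$, where
$$z=\frac1{\sqrt n}\sum_{\tau=1}^n\sigma_{\tau,j}\Big(\epsilon'_\tau+\sum_{k\ne j}\sigma_{\tau,k}E_{\cdot k}\Big),$$
and $\epsilon'_\tau$ is half the difference of two noise vectors. Given the earlier batches and the signs of $j$,
$$\mathbb Ee^{\langle u,z\rangle}\le\exp\big\{\tfrac14\|u\|_2^2+\tfrac12\|E^\top u\|_2^2\big\}\le e^{2\|u\|_2^2}.$$
Thus $z$ is 2-subgaussian, and remains so when coordinate $j$ is set to zero.

Let $l_0$ be the smallest $l\le l_*$ with $\phi_j(x_j)\le2^l$, or $l_*$ if there is none. Then $2^{l_0}\le1+2\phi_j(x_j)$. Apply Lemma 1 and (8) with $\delta=(2dT)^{-3}$, together with a subgaussian tail bound for $z[j]$. By a union bound, with probability at least $1-1/T$, every completed batch in which $j$ is undetermined satisfies
$$\mathbf 1^\top x_j\in I_l\ \text{ for all }l\ge l_0,\qquad|y_j[j]-X_{jj}|\le\ell/\sqrt n\le\ell\beta_j/n .$$
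For $l=l_*$, the inclusion holds because $|\mathbf 1^\top x_j|\le d\le2^{l_*}/T$. On this event, both $\hat s$ and $\mathbf 1^\top x_j$ lie in $I_{l_0}$. Since $1/T\le\beta_j/n$,
$$|\hat\theta_j-\theta_j|\le5\ell\big(\beta_j/n+\phi_j(x_j)/T\big).\tag{9}$$

**Regret.** The warm-up costs at most $2n_0|\theta_j|$. The first batch costs at most $4|\theta_j|$. The failure events contribute at most $4|\theta_j|$ in expectation.

Suppose $j$ is randomized in more than one batch, and let $n$ be the number of pairs in the second-to-last of them. Since $j$ was not fixed after that batch, (9) gives
$$|\theta_j|\le5\ell\big(2\beta_j/n+\phi_j(x_j)/T\big).$$
After the warm-up, $j$ is randomized for at most $(8n)\wedge T$ rounds, each costing at most $2|\theta_j|$. Their total cost is at most $160\ell\beta_j+10\ell\phi_j(x_j)$.

If $j$ is fixed at the wrong sign, then (9) and the stopping rule give
$$|\theta_j|=|\hat\theta_j-\theta_j|-|\hat\theta_j|\le5\ell\phi_j(x_j)/T.$$
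The remaining rounds then cost at most $10\ell\phi_j(x_j)$. This proves (5). Under bounded influence, the argument did not use (B2) or (B3).

Finally, sum (5) over $j$, using $\sum_j|\theta_j|\le d$ and $\sum_j\phi_j^p(x_j)\le\langle p,b\rangle$, and take the infimum over $p$. ∎

### A.3 Proof of Theorem 4

Fix $j$, $n\in[T]$ and $r\ge R_j(0)$. Let $\omega=\omega_n(\{R_j\le r\})\le1$, and take $\xi$ from Lemma 2. Put $\eta=(48\log(128d))^{-1/2}$ and $v=\eta\omega/16$.

Under $\mathbb P_0$, let $\mu=0$ and let $X_{jj}=-v$ be the only nonzero entry of $X$. Under $\mathbb P_1$, keep this entry and set $x_j=\mu=\eta\xi$, so that $\theta_j=v$. This is case (A) of Lemma 4. As in Step 4 above, the assumed guarantee implies
$$R_j(0)\ge vn\,\mathbb P_0(\mathcal E),\qquad r\ge vT\,\mathbb P_1(\mathcal E^c).$$
Lemma 4 therefore gives $\omega\le\lambda\big(R_j(0)/n+r/T\big)$, where $\lambda=32/\eta$.

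It follows that the penalty $\phi_j=\lambda(R_j-R_j(0))$ has $\alpha(\phi_j)\le2\lambda R_j(0)$. The two-armed lower bound gives $R_j(0)\ge c\sqrt T$. Substituting into (5), with $n_0=0$ and $|\theta_j|\le2$, proves the theorem. ∎

### A.4 Proofs of the corollaries

**Corollary 1.** We have $\omega_n(\mathcal X_j)\le\gamma(\mathcal F_j)/\sqrt n$. Taking $p=0$ gives $\Lambda_T\le\sqrt T\sum_j(1+\gamma(\mathcal F_j))$.

Conversely, fix $p$ and put $Q=\langle p,b\rangle$. The set $\{\phi_j^p\le Q/d\}$ contains $\mathbf 1_A/d$ for every $A\in\mathcal F_j$. Its width $\omega$ at $n=T$ is at most $1/(4d)$ by (1). Choose $W$ with $G(W)/\sqrt T+\mathsf{bias}(W)\le2\omega$.

For each $A\in\mathcal F_j$, some $w\in W$ has $\sum_{i\in A}(1-w[i])\le1/2$. Then $(2w)\wedge\mathbf 1$ equals 1 on $A$. By (F1), $\gamma(\mathcal F_j)\le4G(W)\le8\sqrt T\omega$. Hence $\alpha(\phi_j^p)\ge\sqrt T\gamma(\mathcal F_j)/8-Q/d$. Sum over $j$ and apply Theorem 1. ∎

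The other two corollaries use the following lemma, proved in Appendix B.5.

**Lemma 5.** Let $d\ge16$, $n\in[T]$ and $\kappa>0$. For each $j$, let $0\le N_j\le\sqrt{n\wedge d}$ be an integer, and let $P_j\subseteq[d]$ have at least $3d/4$ elements. Suppose each budget $k$ is assigned a row $i(k)$ such that, whenever $A\subseteq P_j$ and $|A|=N_j$,
$$\mathbf 1_A/\sqrt n\in\mathcal X_j,\qquad f_{kj}(\mathbf 1_A/\sqrt n)\le\kappa b_k\mathbb 1\{i(k)\in A\}.$$
If $\kappa n\sum_jN_j\le4dT$, then $\Lambda_T\ge c\sqrt n\sum_jN_j$.

**Corollary 2.** Write $u_j=\rho_j\wedge\sqrt d$. Put a common price $p>0$ on the row caps, and price zero on (B1). A vector with penalty at most $r$ has at most $\rho_j\wedge(r/p)$ unrecorded entries. Cover these vectors either by $\mathbf 1$ or by indicators of $A_j$ together with the unrecorded entries. By (F3),
$$\sqrt n\,\omega_n\le\sqrt{|A_j|}+\lambda_dt,\qquad t=u_j\wedge(r/p).$$
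Since $r\ge pt$ and $\lambda_d\sqrt n-np/T\le\lambda_d^2T/(4p)$, we obtain
$$\alpha(\phi_j^p)\le\sqrt{T|A_j|}+u_j\lambda_d^2T/(4p).$$
The infimum over $p$ of $pds+U\lambda_d^2T/(4p)$ is $\lambda_d\sqrt{dsUT}$. Zero prices give $\lambda_dU\sqrt T$ in its place. This proves the upper bound.

For the lower bound, assume $U>0$. Apply Lemma 5 with
$$n=\lceil T\min\{1,ds/U\}\rceil,\quad N_j=\lfloor u_j\rfloor,\quad P_j=[d]\setminus(A_j\cup\{j\}),\quad\kappa=1/s .$$
Its conditions hold because $u_j\le\Delta$, $n\ge T/\Delta\ge(\Delta\vee s)^2$ and $nU\le2dsT$. We obtain $\Lambda_T\ge c\sqrt{TU(U\wedge ds)}$.

For the recorded ties, Theorem 2 of Wang et al. (2026), applied to the known support $(A_j)$ with row sparsity $\Delta$, gives
$$\mathcal R_T^0\ge\frac1{16}\sum_j\min\Big\{\sqrt{T|A_j|},\frac{2T|A_j|}\Delta\Big\}=\frac{\sqrt T}{16}\sum_j\sqrt{|A_j|}.$$
Theorem 1 completes the proof. ∎

**Corollary 3.** Put $a=(1-q)/2$. If $\sum_i|x[i]|^q\le t$, then at most $tn^{q/2}$ entries exceed $n^{-1/2}$ in absolute value. The other entries have $\ell_1$ norm at most $tn^{-a}$. By (F3), this set has width at most $2\lambda_dtn^{-a}$.

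For part 1, zero prices give $\Lambda_T\le C\lambda_d\,ds\,T^{1-a}$. The lower bound follows from Lemma 5 with $n=T$, $N_j=\lfloor sT^{q/2}\rfloor$, $P_j=[d]\setminus\{j\}$ and $\kappa=T^{-1/2}$.

For part 2, let $n_*=(sT)^{1/(1+a)}\le T$. Put the price $p=2\lambda_dTn_*^{-a}$ on each $\ell_q$ budget. The expression in (2) is then nonpositive for $n\ge n_*$, and at most $n_*$ otherwise. Also $pds=2\lambda_ddn_*$. Hence $\Lambda_T\le C\lambda_ddn_*$.

For the lower bound, take $n=\lceil n_*\rceil$, $N_j=\lfloor\sqrt n\rfloor$, $P_j=[d]\setminus\{j\}$ and $\kappa=n^{-q/2}/s$. Since $n^{1+a}\ge sT\ge sn$, we have $n^{-1/2}\le\kappa$, so the condition of Lemma 5 also holds for (B1). Moreover, $\kappa n\sum_jN_j\le dn^{1+a}/s\le4dT$. Thus $\Lambda_T\ge cdn_*$. Theorem 1 gives both parts. ∎

## B Proofs of supporting lemmas

### B.1 Proof of Lemma 1

Choose $W$ with $G(W)/\sqrt n+\mathsf{bias}(W)\le2\omega_n(\mathcal X)$, and define the seminorm
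$$N(u)=\max_{w,w'\in W}|\langle w\vee w',u\rangle|.$$
Let $\hat x$ minimize $N(y-\hat x)$ over the closure of $\mathcal X$, and put $\hat s=\mathbf 1^\top\hat x$. The bias bound extends to the closure by continuity.

Choose $w,w'\in W$ such that $\langle\mathbf 1-w,|x|\rangle$ and $\langle\mathbf 1-w',|\hat x|\rangle$ are at most $\mathsf{bias}(W)$. Splitting $\mathbf 1$ into $w\vee w'$ and the remainder gives
$$|\mathbf 1^\top(\hat x-x)|\le N(\hat x-x)+2\,\mathsf{bias}(W)\le2N(z)/\sqrt n+2\,\mathsf{bias}(W).$$
The map $(w,w')\mapsto w\vee w'$ is 1-Lipschitz and sends 0 to 0. By (F1), $\mathbb EN(g)\le2G(W\times W)\le4G(W)$. Now apply (F2). ∎

### B.2 Proof of Lemma 2

Write $\omega=\omega_n(\mathcal X)$. Suppose first that $\omega\le n^{-1/2}$. By (1) and solidity, there is a deterministic $\xi\ge0$ in $\mathcal X$ with sum $\omega/8$. It satisfies $\langle u,\sqrt n\,\xi\rangle\le\|u\|_2\le(1+\|u\|_2^2)/2$, which suffices.

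Assume now that $\omega>n^{-1/2}$. Let $\mathcal N\subseteq\mathcal X\cap\mathbb R_+^d$ be a finite $\omega/4$-net of $\mathcal X\cap\mathbb R_+^d$ in $\ell_1$. For a family $\mathbf w=(w^x)_{x\in\mathcal N}$ of vectors in $[0,\infty)^d$, define
$$F(\mathbf w)=\mathbb E\max_{x\in\mathcal N,\ \varsigma=\pm1}\Big\{\frac{\varsigma\langle w^x,g\rangle}{\sqrt n}+\big\langle(\mathbf 1-w^x)_+,x\big\rangle\Big\}.$$
For $W=\{w^x\wedge\mathbf 1:x\in\mathcal N\}$, (F1) gives $G(W)/\sqrt n\le2F(\mathbf w)$. Also $\mathsf{bias}(W)\le F(\mathbf w)+\omega/4$. By Definition 1, $F(\mathbf w)\ge\omega/4$ for every $\mathbf w$.

Consider randomized rules that observe $g$ and select a pair $(\mathsf x,\varsigma)\in\mathcal N\times\{\pm1\}$. For such a rule, write
$$\pi_x=\mathbb P(\mathsf x=x),\qquad M^x=\mathbb E[\varsigma g\,\mathbb 1\{\mathsf x=x\}].$$
The attainable arrays $(\pi_x,M^x)_x$ form a compact convex set, being a continuous linear image of the weak-$*$ compact set of rules. Moreover,
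$$F(\mathbf w)=\max_{\text{rules}}\sum_{x\in\mathcal N}\Big\{\frac{\langle w^x,M^x\rangle}{\sqrt n}+\pi_x\big\langle(\mathbf 1-w^x)_+,x\big\rangle\Big\}.$$
The sum is continuous, convex in $\mathbf w$, and linear in the array. By the minimax theorem of Sion (1958), one rule makes it at least $\omega/4$ for all $\mathbf w$.

The weights are unbounded above, so this rule must have $M^x\ge0$ for all $x$. Minimizing over each coordinate of $w^x$ then gives
$$\sum_x\mathbf 1^\top\big((M^x/\sqrt n)\wedge\pi_xx\big)\ge\omega/4.$$
Therefore the random vector
$$\xi^0=\mathsf x\wedge\frac{\mathbb E[\varsigma g\mid\mathsf x]}{\sqrt n}$$
is nonnegative, lies in $\mathcal X$, and has $\mathbb E\,\mathbf 1^\top\xi^0\ge\omega/4$. By Jensen's inequality, for all $u\ge0$,
$$\mathbb Ee^{\langle u,\sqrt n\xi^0\rangle}\le\mathbb Ee^{|\langle u,g\rangle|}\le2e^{\|u\|_2^2/2},\qquad\mathbb E(\mathbf 1^\top\xi^0)^2\le d/n .$$
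By Cauchy–Schwarz, the event $\{\mathbf 1^\top\xi^0\ge\omega/8\}$ has probability at least $n\omega^2/(64d)\ge1/(64d)$. Condition on this event, and shrink $\xi^0$ so that its sum is exactly $\omega/8$. The resulting $\xi$ has the required properties. ∎

### B.3 Proof of Lemma 3

Let $v'$ be an independent copy of $v$, and put $M_k=\mathbb E\langle v,v'\rangle^k$. We show that
$$M_k\le(6H)^k\,k!\qquad\text{for all }k\ge0.\tag{10}$$

For $I=(i_1,\dots,i_k)\in[d]^k$, let $v_I=v[i_1]\cdots v[i_k]\ge0$ and $m_I=\mathbb Ev_I$. Tuples with $m_I=0$ have $v_I=0$ almost surely, and we omit them. Let $\mathbb E_I$ denote expectation under the density $v_I/m_I$, and put $u_I=\mathbb E_Iv\ge0$. Expanding the inner products gives
$$M_k=\sum_Im_I^2,\qquad M_{k+1}=\sum_Im_I^2\,\|u_I\|_2^2 .$$

The Gibbs variational inequality, Jensen's inequality and the spread property give
$$\|u_I\|_2^2=\mathbb E_I\langle u_I,v\rangle\le\mathbb E_I\log\frac{v_I}{m_I}+\log\mathbb Ee^{\langle u_I,v\rangle}\le\log\frac{\mathbb Ev_I^2}{m_I^2}+H+\frac{\|u_I\|_2^2}2 .$$
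Use $\log t\le\log Q+t/Q$ with $Q=e^H(2d)^k$, multiply by $m_I^2$, and sum over $I$. Since $\sum_I\mathbb Ev_I^2=\mathbb E\|v\|_2^{2k}$, we get
$$M_{k+1}\le2(H+\log Q)M_k+2\,\mathbb E\|v\|_2^{2k}/Q .$$

The spread property implies $\mathbb P(v[i]>t)\le e^{H-t^2/2}$. Integrating gives $\mathbb E\,v[i]^{2k}\le e^H2^kk!$, and hence $\mathbb E\|v\|_2^{2k}\le Q\,k!$. Also $\log Q\le(k+1)H$. Thus
$$M_{k+1}\le2(k+2)HM_k+2\,k!.$$
Since $M_0=1$ and $H\ge1$, induction proves (10).

The $\chi^2$ divergence of the law of $\lambda v+g$ from that of $g$ is
$$\mathbb Ee^{\lambda^2\langle v,v'\rangle}-1\le\sum_{k\ge1}(6H\lambda^2)^k\le1 .$$
Total variation distance is at most half the square root of this divergence. ∎

### B.4 Proof of Lemma 4

Stop the experiment as soon as a chosen action makes $\mathcal E$ occur, before that round's rewards are observed. For each $i\in I$, at most $n$ observed rounds have $a_{t,j}\ne\bar a_{t,i}$, because each such round has $a_{t,j}=1$ or $\bar a_{t,i}=1$. In these rounds the added mean is $2\eta\zeta[i]\,a_{t,j}$. In all other rounds it is zero.

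The stopped experiment can therefore be simulated from $n$ vectors that are independent $N(0,I_d)$ under $\mathbb P_0$, and conditionally independent $N(2\eta\zeta,I_d)$ under $\mathbb P_1$. In the $l$-th round with $a_{t,j}\ne\bar a_{t,i}$, multiply coordinate $i$ of the $l$-th vector by $a_{t,j}$ and add it to the $\mathbb P_0$ mean of $Y_{t,i}$. Generate all other rewards with fresh noise.

The sum of the $n$ vectors divided by $\sqrt n$ is a sufficient statistic. Its law is that of $g$ under $\mathbb P_0$, and that of $2\eta\sqrt n\,\zeta+g$ under $\mathbb P_1$. Since $(2\eta)^2\le1/(12H)$, Lemma 3 gives $|\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)|\le1/2$. ∎

### B.5 Proof of Lemma 5

Fix $p$. Let $Q=\langle p,b\rangle$ and $Q_i=\sum_{k:\,i(k)=i}p_kb_k$. At least $d/2$ rows have $Q_i\le2Q/d$, so $P_j$ contains a set $P$ of at least $d/4$ such rows. Put $r_j=2\kappa N_jQ/d$. Then $\{\phi_j^p\le r_j\}$ contains $\mathbf 1_A/\sqrt n$ for every $A\subseteq P$ of size $N_j$.

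Let $A$ be uniform among these sets. By Lemma 1 of Collier et al. (2017), the $\chi^2$ divergence of the law of $\mathbf 1_A+g$ from that of $g$ satisfies
$$1+\chi^2\le\big(1+(e-1)N_j/|P|\big)^{N_j}\le e^7 .$$
For any finite $W\subseteq[0,1]^d$, choose $w^A\in W$ with $\langle\mathbf 1-w^A,\mathbf 1_A\rangle\le\sqrt n\,\mathsf{bias}(W)$. Cauchy–Schwarz and (F2) give
$$N_j-\sqrt n\,\mathsf{bias}(W)\le\mathbb E\langle w^A,\mathbf 1_A+g\rangle\le e^{7/2}\Big(\mathbb E\max_{w\in W}\langle w,g\rangle^2\Big)^{1/2}\le C\,G(W).$$
Hence $1\wedge\omega_n(\{\phi_j^p\le r_j\})\ge cN_j/\sqrt n$. Substituting into (2) and summing over $j$,
$$\sum_j\alpha(\phi_j^p)\ge c\sqrt n\sum_jN_j-\frac nT\sum_jr_j\ge c\sqrt n\sum_jN_j-8Q .$$
Since $\alpha\ge0$, it follows that $Q+\sum_j\alpha(\phi_j^p)\ge(c/8)\sqrt n\sum_jN_j$ for every $p$. ∎
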